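\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,fullpage,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal First-Order Rates for Noise-Contrastive Estimation\\ with an Exponential Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-contrastive estimation (NCE) fits an unnormalized model by classifying data against noise, and its loss is very flat when the two are far apart.
Liu, Rosenfeld, Ravikumar and Risteski showed that normalized gradient descent on an exponential variant of the loss, eNCE, learns an exponential family to accuracy $\delta$ in $O(\kappa^3R^2/\delta^2)$ steps. Here $\kappa$ is the condition number of the Fisher matrices and $R$ is the initial distance to the optimum.
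We reduce the number of loss and gradient evaluations to $O\big((1+\beta_Z^2)R^2+\sqrt\kappa\log(R/\delta)\big)$, where $\beta_Z$ is the Lipschitz constant of the log partition function, and we prove a matching lower bound for deterministic first-order methods in high dimension.
The upper bound needs moment conditions on just one distribution, and allows noise from outside the family.
It rests on an inequality for exponential losses that permits acceleration with no bound on the curvature away from the optimum.
\end{abstract}

\section{Introduction}

Noise-contrastive estimation \citep{NCE10,NCE12} learns a distribution $P_*$ by training a classifier to tell its samples from those of a known noise distribution $Q$. The normalizing constant becomes one more parameter, so it never has to be computed. The method works poorly when $Q$ is far from $P_*$, a difficulty known as the density chasm \citep{TRE}.

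\citet{Liu} traced the algorithmic side of this difficulty to an exponentially flat loss. Their remedy has two parts: replace the logistic loss by an exponential one, called eNCE, and optimize it by normalized gradient descent (NGD). Their main result (Theorem 6.1 there) is that, for an exponential family, one of the first
\begin{equation}\label{eq:old}
4e^2\,\kappa^3R^2/\delta^2
\end{equation}
iterates lies within distance $\delta$ of the true parameter. This shows that the population problem can be solved in polynomially many steps. It leaves open how many steps are needed.

In this work, we determine that number up to a constant factor. We first show that a change of step sizes makes NGD converge linearly, with $\kappa$ in place of $\kappa^3$. Our main result is an accelerated method that uses
\begin{equation}\label{eq:new}
O\Big((1+\beta_Z^2)R^2+\sqrt\kappa\,\log\frac R\delta\Big)
\end{equation}
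evaluations of the loss and its gradient. We then prove that each of the two terms is necessary.

The obstacle to acceleration is that the assumptions control the curvature of eNCE only near the optimum. Elsewhere the Hessian can be arbitrarily large, even at points where the loss and the gradient are moderate. We replace smoothness by an inequality specific to exponential losses, which certifies an accelerated step from the value of the loss at one extra point. When the certificate fails, the gradient at that point gives a normalized step that makes definite progress, and the momentum is kept.

\subsection{Related Work}

To our knowledge, \eqref{eq:old} is the best guarantee previously proved for eNCE in this setting. \citet{Yu} obtain the same order $\kappa^3R^2/\delta^2$ for logistic NCE with a large weight on the noise. \citet{Jiang} optimize a different objective, an importance-sampled likelihood, and obtain stochastic rates under global smoothness, variance and Polyak--\L{}ojasiewicz conditions. On the statistical side, \citet{Ryu} analyze a large class of NCE losses for bounded sufficient statistics, and \citet{Lee} show that NCE can need exponentially many samples. Like \citet{Liu}, we study the population loss, so our results do not remove such statistical barriers.

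Several of our tools come from convex optimization. The level-set argument for NGD is standard \citep{Hazan} and is also used by \citet{Liu}. Linear convergence from geometrically decreasing normalized steps goes back to Shor and \citet{Goffin}. Our accelerated steps and potential function are those of \citet{Nes83}, in the form given by \citet{Tseng}, and we restart as in \citet{NN85}. The lower bound uses the resisting oracle of \citet{NY} and the chain constructions of \citet{Nes18} and \citet{Carmon}; our task there is to realize such chains as eNCE losses.

The closest work on acceleration concerns generalized smoothness \citep{Vankov,Tyurin,Lobanov,Rudomanov}. It also gives an accelerated term plus a burn-in term, and \citet{Vankov} and \citet{Tyurin} also begin with an unaccelerated phase. These results assume that the Hessian is bounded everywhere by a function of the gradient norm or of the loss. No such bound holds uniformly for eNCE (see Section~\ref{sec:acc}). What we have is a quadratic upper bound centered at the minimizer. For general convex functions, such a bound does not allow acceleration \citep{Goujaud}, so the exponential form of the loss has to be used.

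\section{Preliminaries}

\paragraph{The eNCE objective.}
All densities are taken with respect to a fixed base measure. The model is the exponential family $p_\theta=\exp(\theta^\top\tilde T-A(\theta))$, with $\theta\in\R^d$ and log partition function $A$. We append a parameter for the normalizing constant and write $\tau=[\theta,\alpha]$, $T=[\tilde T,-1]$ and $p_\tau=\exp(\tau^\top T)$. The data density is $p_*=p_{\tau_*}$, where $\tau_*=[\theta_*,A(\theta_*)]$, and the noise density is $q$. If $Q=P_{\theta_q}$, we write $\tau_q=[\theta_q,A(\theta_q)]$. Norms are Euclidean, and $\B(\tau,r)$ is a closed ball.

\begin{definition}[eNCE loss; \citealp{Liu}]
$L(\tau)=\frac12\E_{P_*}\sqrt{q/p_\tau}+\frac12\E_Q\sqrt{p_\tau/q}$.
\end{definition}

We assume that $L$ is finite on $\R^{d+1}$. This is also needed for \eqref{eq:old}, where NGD starts from an arbitrary point, and it justifies differentiating under the integral.

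Let $L_*=\int\sqrt{p_*q}$, and let $M$ be the \emph{midpoint distribution}, with density $\sqrt{p_*q}/L_*$. Since $L(\tau)=\frac12\int\sqrt{p_*q}\,\big(\sqrt{p_*/p_\tau}+\sqrt{p_\tau/p_*}\big)$, we have
\begin{equation}\label{eq:cosh}
L(\tau)=L_*\,\E_M\cosh\big(\tfrac12(\tau-\tau_*)^\top T\big).
\end{equation}
So $L$ is convex and attains its minimum $L_*$ at $\tau_*$. The factor $L_*$ is unknown and may be exponentially small. We write
\[
f=L-L_*,\qquad \hat g(\tau)=\nabla L(\tau)/\|\nabla L(\tau)\|.
\]

\paragraph{Exponential family.}
The bound \eqref{eq:old} is proved, for $\delta\le1/\beta_Z$, under the following conditions.

\begin{assumption}[Setting of \citealp{Liu}]\label{as:global}
The noise is $Q=P_{\theta_q}$, and $\theta_*,\theta_q$ lie in a bounded convex set $\Theta$ such that:
\begin{enumerate}
\item[(i)] $A$ is $\beta_Z$-Lipschitz on $\Theta$;
\item[(ii)] $\lambda_{\min}I\preceq\E_\theta[TT^\top]\preceq\lambda_{\max}I$ for all $\theta\in\Theta$, with $\lambda_{\min}>0$;
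\item[(iii)] $\Theta$ contains $\B(\bar\theta,1/(2\beta_Z))$, where $\bar\theta=(\theta_*+\theta_q)/2$.
\end{enumerate}
We set $\kappa=\lambda_{\max}/\lambda_{\min}$.
\end{assumption}

Condition (iii) is implicit in \citet{Liu}: the proof of their Lemma 6.2 applies (i) and (ii) throughout this ball. Since $\beta_Z$ may be increased, it amounts to asking that $\bar\theta$ be an interior point of $\Theta$.

Our upper bounds use a weaker condition. It concerns $M$ alone, and $Q$ need not belong to the family.

\begin{assumption}[Moments at the midpoint]\label{as:local}
There are $\lambda,\Lambda,r>0$, with $K:=\Lambda/\lambda\ge2$ and $h:=\Lambda r^2/8\le1$, such that for every unit vector $v$,
\[
\E_M(v^\top T)^2\ge\lambda,\qquad \E_M\cosh\big(\tfrac r2v^\top T\big)\le1+h.
\]
\end{assumption}

\begin{lemma}\label{lem:implies}
Assumption~\ref{as:global} implies Assumption~\ref{as:local} with $r^{-2}=1+\beta_Z^2$ and $K\le2\kappa$.
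\end{lemma}

The proof is in Appendix~\ref{app:implies}. We have $\cosh t-1\ge t^2/2$, and $\cosh(st)-1\le s^2(\cosh t-1)$ for $s\in[0,1]$. Hence Assumption~\ref{as:local} and \eqref{eq:cosh} give
\begin{equation}\label{eq:growth}
f(\tau)\ge\frac{\lambda L_*}8\|\tau-\tau_*\|^2\quad\text{on }\R^{d+1},
\qquad
f(\tau)\le\frac{\Lambda L_*}8\|\tau-\tau_*\|^2\quad\text{on }\B(\tau_*,r).
\end{equation}

\paragraph{First-order methods.}
A method receives a starting point $\tau_0$, a bound $R\ge\|\tau_0-\tau_*\|$, an accuracy $0<\delta\le R/2$, and the constants in the assumption. It learns about the problem only through \emph{queries}, each of which returns $L(\tau)$ and $\nabla L(\tau)$ at a point of its choice. It is \emph{$\delta$-accurate} if its output is within $\delta$ of $\tau_*$. If one of our methods meets a zero gradient, it has found a minimizer and returns it. We ignore this case below.

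\section{Overview of results}

The table lists the number of queries under Assumption~\ref{as:global}.

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Method & Queries\\
\midrule
\citet{Liu} & NGD, constant step & $4e^2\kappa^3R^2/\delta^2$\\
Theorem~\ref{thm:ngd} & NGD, decreasing steps & $\lceil(1+\beta_Z^2)R^2+4\kappa\log(R/\delta)\rceil$\\
Theorem~\ref{thm:main} & accelerated & $O\big((1+\beta_Z^2)R^2+\sqrt\kappa\log(R/\delta)\big)$\\
Corollary~\ref{cor:lower} & any deterministic method & $\Omega\big((1+\beta_Z^2)R^2+\sqrt\kappa\log(R/\delta)\big)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Linear convergence of NGD:}
The two inequalities in \eqref{eq:growth} already give a linear rate for a fixed schedule of step sizes. The guarantee holds for the last iterate, whereas \eqref{eq:old} only asserts that some iterate is good.

\paragraph{Acceleration without global smoothness:}
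Our main theorem replaces $\kappa$ by $\sqrt\kappa$. The cost of the uncontrolled curvature is a single additive term, which depends on neither $\kappa$ nor $\delta$.

\paragraph{A matching lower bound:}
Gaussian families force the term $\sqrt\kappa\log(R/\delta)$. Families with rare, very large sufficient statistics force the term in $R^2$.

\section{Linear convergence of normalized gradient descent}\label{sec:ngd}

We begin with the algorithm of \citet{Liu} and change only its step sizes.

\begin{theorem}\label{thm:ngd}
Suppose Assumption~\ref{as:local} holds. Let $\rho_0=R$ and
\[
\eta_t=\min\{r,\rho_t/\sqrt K\},\qquad \rho_{t+1}=\sqrt{\rho_t^2-\eta_t^2},\qquad \tau_{t+1}=\tau_t-\eta_t\,\hat g(\tau_t).
\]
Then $\|\tau_t-\tau_*\|\le\delta$ for every $t\ge R^2/r^2+2K\log(R/\delta)$.
\end{theorem}

The proof uses the following standard facts, which we will need again in Section~\ref{sec:acc}.

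\begin{lemma}\label{lem:margin}
Let $L$ be convex and differentiable, and let $\eta>0$.
\begin{enumerate}
\item[(a)] If $L(\tau)\ge\max_{\B(\tau_*,\eta)}L$ and $\nabla L(\tau)\ne0$, then $\ip{\hat g(\tau)}{\tau-\tau_*}\ge\eta$.
\item[(b)] If $v$ is a unit vector and $\ip v{z-\tau_*}\ge\eta$, then $\|z-\eta v-\tau_*\|^2\le\|z-\tau_*\|^2-\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ngd}]
We show by induction that $e_t:=\|\tau_t-\tau_*\|\le\rho_t$. By \eqref{eq:growth}, on the ball of radius $\min\{r,e_t/\sqrt K\}$ around $\tau_*$ we have $f\le\lambda L_*e_t^2/8\le f(\tau_t)$. Lemma~\ref{lem:margin}(a) and the induction hypothesis give
\begin{equation}\label{eq:margin}
\ip{\hat g(\tau_t)}{\tau_t-\tau_*}\ge\min\{r,e_t/\sqrt K\}\ge\eta_te_t/\rho_t.
\end{equation}
Therefore $e_{t+1}^2\le e_t^2-2\eta_t^2e_t/\rho_t+\eta_t^2$. The right side is convex in $e_t\in[0,\rho_t]$, so it is at most $\max\{\eta_t^2,\rho_t^2-\eta_t^2\}$. This equals $\rho_{t+1}^2$ because $K\ge2$, which completes the induction.

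A step with $\eta_t=r$ lowers $\rho_t^2$ by $r^2$, so there are at most $R^2/r^2$ such steps. Every other step multiplies $\rho_t^2$ by $1-1/K\le e^{-1/K}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
For (a), convexity gives
\[
0\ge L(\tau_*+\eta\hat g(\tau))-L(\tau)\ge\ip{\nabla L(\tau)}{\tau_*+\eta\hat g(\tau)-\tau},
\]
and we divide by $\|\nabla L(\tau)\|$. For (b), expand the square.
\end{proof}

\subsection{Example: a family on which logistic NCE is ill-conditioned}

\citet{Liu} left open how the condition number of the \emph{logistic} NCE Hessian at the optimum grows in an exponential family. The next example shows that it can be exponential. It also shows how much can be gained from assuming bounds only at the midpoint.

\begin{proposition}\label{prop:example}
For each $D\ge1$ there is an instance with $d=2$ and $\|\tau_q-\tau_*\|=2D$ with the following properties.
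\begin{enumerate}
\item[(a)] Assumption~\ref{as:global} holds with $\beta_Z=O(D)$ and $\kappa=O(D^4)$, and it cannot hold with $\kappa<D^4$.
\item[(b)] The logistic NCE Hessian at $\tau_*$ has condition number at least $e^D/(8D)$.
\item[(c)] Assumption~\ref{as:local} holds with constants independent of $D$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:example}. On this instance, started from $\tau_q$, the bound \eqref{eq:old} is of order $D^{14}/\delta^2$, while Theorem~\ref{thm:ngd} gives $O(D^2+\log(D/\delta))$.

\section{Accelerating eNCE}\label{sec:acc}

We now improve the dependence on the condition number to its square root.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{as:local}, the method described below is $\delta$-accurate and makes at most
\[
1+1367\,\frac{R^2}{r^2}+4\,\big\lceil56\sqrt K\,\big\rceil\Big\lceil\log_2\frac R\delta\Big\rceil
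\]
queries. Under Assumption~\ref{as:global}, this is $O\big((1+\beta_Z^2)R^2+\sqrt\kappa\log(R/\delta)\big)$.
\end{theorem}

To see why the usual analysis does not apply, let
\[
G(u)=\frac{u^2}2+\frac{\cosh(Su)-1}{S\sinh(2S)}.
\]
This is the cumulant generating function of a Gaussian plus $S$ times a difference of two Poisson variables. Take $A=G$, $\Theta=[-1,1]$ and $\theta_*=\theta_q=0$. Then Assumption~\ref{as:global} holds with fixed constants for all large $S$, and $L(\theta,\alpha)=e^{G(\theta/2)}\cosh(\alpha/2)$. At the point $(4,0)$, the loss and its gradient stay bounded as $S\to\infty$, but the Hessian does not.

\subsection{The method}

\paragraph{Calibration.}
Run NGD from $\tau_0$ with constant step size $r$ for $\lfloor R^2/r^2\rfloor+1$ queries, and let $\hat L$ be the smallest loss seen. Set
\[
\ell=192\,h\hat L/r^2.
\]
The only purpose of this stage is to estimate the unknown scale $L_*$.

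\paragraph{One epoch.}
An epoch of length $N$ from a point $x_0$ starts with $x=z=x_0$ and $k=0$. While $k<N$, it performs \emph{rounds}. In each round, set
\[
\gamma=\frac2{k+2},\quad y=(1-\gamma)x+\gamma z,\quad g=\nabla L(y),\quad w=z-\frac r2\,\hat g(y),\quad x^+=y-\frac{\gamma r}4\,\hat g(y),
\]
and apply the first of the following rules whose condition holds.
\begin{enumerate}
\item[(A)] If $L(w)>(1+h)\hat L$, set $z\leftarrow z-\frac r2\,\hat g(w)$.
\item[(B)] If $\|g\|\le\gamma\ell r/4$, set $x\leftarrow y-g/\ell$, $\ z\leftarrow z-g/(\gamma\ell)$ and $k\leftarrow k+1$.
\item[(C)] If $k\ge1$ and $L(x^+)\le L(x)-\ell\gamma^2r^2/64$, set $x\leftarrow x^+$.
\item[(D)] Otherwise, set $z\leftarrow z-\frac r{16}\,\hat g(y)$.
\end{enumerate}
The epoch returns $x$. A round makes at most four queries, at $y$, $w$, $x^+$ and $x$. Rule (B) is Nesterov's step, and the other three are normalized steps that leave $k$ unchanged.

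\paragraph{Restarts.}
After calibration, run $\lceil\log_2(R/\delta)\rceil$ epochs of length $N=\lceil56\sqrt K\rceil$. The first starts from $\tau_0$, and each later one starts from the output of the one before.

\subsection{Convergence analysis}

We analyze an epoch for any \emph{exponential loss}. By this we mean a function
\[
L(\tau)=\int e^{\ip\tau a}\,\nu(da),
\]
for a nonzero positive measure $\nu$, that is finite everywhere and has a minimizer $\tau_*$. We keep the notation $L_*=L(\tau_*)$ and $f=L-L_*$. By \eqref{eq:cosh}, eNCE is an exponential loss. So are its empirical and misspecified versions, whenever they are finite and have a minimizer.

\begin{proposition}[One epoch]\label{prop:epoch}
Let $L$ be an exponential loss with $L\le(1+h)L_*$ on $\B(\tau_*,r)$, where $0<h\le1$. Suppose $L_*\le\hat L\le(1+h)L_*$ and $\|x_0-\tau_*\|\le\rho$. Then an epoch of length $N$ from $x_0$ ends within $N+256\rho^2/r^2$ rounds, and its output satisfies
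\[
f(x)\le\frac{768\,hL_*\rho^2}{r^2N^2}.
\]
\end{proposition}

The key ingredient is the following lemma, which takes the place of smoothness.

\begin{lemma}[Coupling inequality for exponential losses]\label{lem:key}
Let $L$ be an exponential loss. Let $x,z,v$ be arbitrary vectors, $\gamma\in(0,1]$, $s\in[0,\frac12]$, and $y=(1-\gamma)x+\gamma z$. Then
\begin{align*}
f(y+\gamma sv)\le{}&(1-\gamma)f(x)+\gamma\ip{\nabla L(y)}{z+sv-\tau_*}\\
&+4\gamma^2s^2\big[f(\tau_*+v)+f(\tau_*-v)+2f(z+v)\big].
\end{align*}
\end{lemma}

The error term does not involve the curvature at $y$. For $\|v\|\le r$, the first two terms in the bracket are bounded by assumption, and the third can be tested with one query.

We prove the theorem and the proposition first, and the lemma last.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:growth}, $L\le(1+h)L_*$ on $\B(\tau_*,r)$. Suppose every point queried in the calibration had loss above $(1+h)L_*$. By Lemma~\ref{lem:margin}, the step from each of them would lower the squared distance to $\tau_*$ by $r^2$. This cannot happen more than $R^2/r^2$ times. Hence $L_*\le\hat L\le(1+h)L_*$.

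Consider an epoch that starts within distance $\rho$ of $\tau_*$. By \eqref{eq:growth}, Proposition~\ref{prop:epoch} and $h=\Lambda r^2/8$, its output satisfies
\[
\|x-\tau_*\|^2\le\frac{8f(x)}{\lambda L_*}\le\frac{768K\rho^2}{N^2}\le\frac{\rho^2}4.
\]
So epoch $j=0,1,\dots$ starts within $2^{-j}R$ of $\tau_*$, and the output after $J=\lceil\log_2(R/\delta)\rceil$ epochs is within $\delta$ of $\tau_*$. The total number of rounds is at most
\[
JN+256\,\frac{R^2}{r^2}\sum_{j\ge0}4^{-j}=JN+\frac{1024}3\,\frac{R^2}{r^2}.
\]
Multiplying by four and adding the calibration queries gives the stated bound. The last claim follows from Lemma~\ref{lem:implies}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
Consider the potential
\[
\Phi=\frac{k(k+2)}{2\ell}f(x)+\|z-\tau_*\|^2.
\]
It is nonnegative and starts at a value at most $\rho^2$. We show that rule (B) does not increase $\Phi$, and that each of the other rules lowers it by at least $r^2/256$.

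\emph{Rule (A).} Here $L(w)>(1+h)L_*$, so $\ip{\hat g(w)}{w-\tau_*}\ge r$ by Lemma~\ref{lem:margin}(a). Since $\|z-w\|=r/2$, we get $\ip{\hat g(w)}{z-\tau_*}\ge r/2$. By Lemma~\ref{lem:margin}(b), $\Phi$ drops by at least $r^2/4$.

In the remaining cases $L(w)\le(1+h)\hat L$, and so $f(w)\le(\hat L-L_*)+h\hat L\le2h\hat L$. Put $v=-\frac r2\hat g(y)$. Then $z+v=w$ and $f(\tau_*\pm v)\le h\hat L$, so the bracket in Lemma~\ref{lem:key} is at most $6h\hat L=\ell r^2/32$. Applying the lemma with $s=2t/r$, we obtain
\begin{equation}\label{eq:step}
f\big(y-\gamma t\,\hat g(y)\big)\le(1-\gamma)f(x)+\gamma\ip g{z-\tau_*}-\gamma t\|g\|+\frac{\ell\gamma^2t^2}2
\qquad\text{for }0\le t\le\frac r4.
\end{equation}

\emph{Rule (B).} Let $x',z'$ be the new points. The choice $t=\|g\|/(\gamma\ell)$ is allowed in \eqref{eq:step}, and it gives
\[
f(x')-(1-\gamma)f(x)\le\gamma\ip g{z-\tau_*}-\frac{\|g\|^2}{2\ell}
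=\frac{\ell\gamma^2}2\big(\|z-\tau_*\|^2-\|z'-\tau_*\|^2\big).
\]
Multiplying by $2/(\ell\gamma^2)=(k+2)^2/(2\ell)$, we get
\[
\frac{(k+2)^2}{2\ell}f(x')+\|z'-\tau_*\|^2\le\frac{k(k+2)}{2\ell}f(x)+\|z-\tau_*\|^2.
\]
Since $(k+1)(k+3)\le(k+2)^2$, the potential does not increase.

\emph{Rule (C).} Since $k\ge1$, the potential drops by at least
\[
\frac{k(k+2)}{2\ell}\cdot\frac{\ell\gamma^2r^2}{64}=\frac k{k+2}\cdot\frac{r^2}{32}\ge\frac{r^2}{96}.
\]

\emph{Rule (D).} We claim that $\ip{\hat g(y)}{z-\tau_*}>r/16$. Suppose not. Taking $t=r/4$ in \eqref{eq:step} and using $\|g\|>\gamma\ell r/4$ gives
\[
f(x^+)\le(1-\gamma)f(x)-\frac{3\gamma r}{16}\|g\|+\frac{\ell\gamma^2r^2}{32}
\le(1-\gamma)f(x)-\frac{\ell\gamma^2r^2}{64}.
\]
If $k=0$, then $\gamma=1$ and $f(x^+)<0$, which is impossible. If $k\ge1$, rule (C) would have applied. This proves the claim, and by Lemma~\ref{lem:margin}(b), $\Phi$ drops by at least $r^2/256$.

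Thus there are at most $256\rho^2/r^2$ rounds besides the $N$ rounds of type (B). At the end, $k=N$ and $\Phi\le\rho^2$, so $f(x)\le2\ell\rho^2/N^2$. Finally, $\hat L\le2L_*$ gives $\ell\le384\,hL_*/r^2$.
\end{proof}

It remains to prove the coupling inequality.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\psi(t)=e^t-1-t\ge0$. For real numbers $X,Z,V$, put
\[
Y=(1-\gamma)X+\gamma Z,\qquad b=\gamma sV,\qquad Z'=Z+sV,\qquad X'=Y+b=(1-\gamma)X+\gamma Z'.
\]
We will prove the scalar inequality
\begin{equation}\label{eq:scalar}
\mathcal E:=e^{X'}-(1-\gamma)e^X-\gamma-\gamma e^YZ'\ \le\ 4\gamma^2s^2\big[\psi(V)+\psi(-V)+2\psi(Z+V)\big].
\end{equation}
To deduce the lemma, let $\nu_*(da)=e^{\ip{\tau_*}a}\nu(da)$. This measure has mass $L_*$, and $\int a\,d\nu_*=\nabla L(\tau_*)=0$. Hence $\int\psi(\ip ua)\,d\nu_*=f(\tau_*+u)$ for all $u$. Take $X=\ip{x-\tau_*}a$, $Z=\ip{z-\tau_*}a$ and $V=\ip va$. Then
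\[
\int\mathcal E\,d\nu_*=f(y+\gamma sv)-(1-\gamma)f(x)-\gamma\ip{\nabla L(y)}{z+sv-\tau_*},
\]
so integrating \eqref{eq:scalar} gives the lemma. We prove \eqref{eq:scalar} in three cases.

\emph{Case 1: $b\le1$.} We have $e^X\ge e^Y(1+X-Y)$ and $(1-\gamma)(X-Y)=\gamma(Y-Z)$. With $p=\psi(b)/\gamma\ge0$, this gives
\[
\mathcal E\le\gamma\big[e^Y(1+p-Y)-1\big]\le\gamma(e^p-1)\le\gamma pe^p=\psi(b)e^p,
\]
where the second step uses $1+p-Y\le e^{p-Y}$. For $b\le1$ we have $\psi(b)\le\min\{|b|,b^2\}$. So $p\le s|V|\le|V|/2$, and $\mathcal E\le\gamma^2s^2V^2e^{|V|/2}$. This suffices, because
\[
\psi(V)+\psi(-V)=16\sinh^2(V/4)\cosh^2(V/4)\ge\tfrac14V^2e^{|V|/2}.
\]

\emph{Case 2: $b>1$ and $Z'\le0$.} We now use $e^X\ge e^{X'}(1+X-X')$ and $(1-\gamma)(X-X')=\gamma(X'-Z')$, which give
\[
\mathcal E\le\gamma\big[e^{X'}(1-X')-1\big]+\gamma Z'\big(e^{X'}-e^Y\big).
\]
The first term is nonpositive since $1-X'\le e^{-X'}$. The second is nonpositive since $Z'\le0$ and $X'>Y$.

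\emph{Case 3: $b>1$ and $Z'>0$.} By convexity, $e^{X'}\le(1-\gamma)e^X+\gamma e^{Z'}$, so $\mathcal E\le e^{Z'}$. Here $V>0$, and $Z+V\ge Z'+V/2$ because $s\le\frac12$. On $[Z',\infty)$ we have $\psi\ge0$, $\psi'\ge0$ and $\psi''\ge e^{Z'}$. Taylor's theorem at $Z'$ therefore gives $\psi(Z+V)\ge e^{Z'}V^2/8$. Hence
\[
\mathcal E\le b^2e^{Z'}=\gamma^2s^2V^2e^{Z'}\le8\gamma^2s^2\psi(Z+V).\qedhere
\]
\end{proof}

\section{Lower bounds on first-order methods}\label{sec:lower}

The bound of Theorem~\ref{thm:main} does not depend on the dimension. We now show that, among such bounds, it is optimal up to a constant factor.

\begin{theorem}\label{thm:lower}
Fix $0<\lambda\le1$, $\Lambda\ge8$, $0<r\le\sqrt{8/\Lambda}$ and $0<\delta\le R/2$. Consider the instances, in all dimensions, that satisfy Assumption~\ref{as:local} with these constants and have $Q$ in the family, $\tau_0=\tau_q=0$ and $\|\tau_*\|=R$. If a deterministic method is $\delta$-accurate on all of them with at most $N$ queries, then
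\[
N\ge\max\Big\{\frac{R^2}{200\,r^2},\ \frac{\sqrt K}{12}\log\frac R\delta\Big\}.
\]
\end{theorem}

\paragraph{Setup: chain families.}
Take an integer $n\ge1$, a vector $m\in(0,\infty)^n$ with $\|m\|=R/2$, and $c\in\{\frac12,1\}$. Define $b_n=0$ and $b_{j-1}=(b_j+\lambda m_j)/c$ for $j=n,\dots,2$. Let $\zeta_1,\dots,\zeta_{n-1}$ be independent symmetric random variables whose cumulant generating functions $\phi_j$ are finite and satisfy
\begin{equation}\label{eq:slopes}
\phi_j'(m_j-c\,m_{j+1})=b_j.
\end{equation}
Let $d=2n$, and let $U\in\R^{d\times n}$ have orthonormal columns $U_j$. Let $M_U$ be the law of $\sum_{j<n}\zeta_j(U_j-cU_{j+1})$ plus an independent $\mathcal N(0,\lambda I)$ vector. Its cumulant generating function is the even function
\[
G(u)=\frac\lambda2\|u\|^2+W(U^\top u),\qquad W(\xi)=\sum_{j<n}\phi_j(\xi_j-c\,\xi_{j+1}).
\]
The family has sufficient statistic $\tilde T(\omega)=\omega$ and base measure $e^{-\ip{Um}\omega-G(Um)}M_U(d\omega)$, so that
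\[
A(\theta)=G(\theta-Um)-G(Um).
\]
Set $\theta_q=0$ and $\theta_*=2Um$. Then $A(\theta_q)=A(\theta_*)=0$, so $\tau_q=0$ and $\|\tau_*\|=R$. The midpoint distribution is $M_U$, and $L_*=e^{-G(Um)}$. By \eqref{eq:cosh},
\begin{equation}\label{eq:chainloss}
L(\theta,\alpha)=e^{A(\theta/2)}\cosh(\alpha/2).
\end{equation}
Condition \eqref{eq:slopes} is designed so that each query reveals only one column of $U$.

\begin{lemma}\label{lem:chain}
For every deterministic method that starts at $0$ and makes at most $N<n$ queries, there is a $U$ for which its output has squared distance at least $4\sum_{j>N}m_j^2$ from $\tau_*$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give two chain families. In each, there is a matrix $\Sigma$ such that
\begin{equation}\label{eq:hess}
\lambda I\preceq\Sigma\preceq\nabla^2G(u)\preceq2\Sigma
\quad\text{and}\quad
\nabla^2G(u)\preceq\tfrac\Lambda2I
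\qquad\text{for }\|u\|\le r/2.
\end{equation}
This implies Assumption~\ref{as:local}. Indeed, $\E_M[TT^\top]=\mathrm{diag}(\nabla^2G(0),1)\succeq\lambda I$. Also $G(0)=0$ and $\nabla G(0)=0$, so for a unit vector $v=[v_\theta,v_\alpha]$,
\[
\E_M\cosh\big(\tfrac r2v^\top T\big)=e^{G(rv_\theta/2)}\cosh(rv_\alpha/2)
\le\exp\Big(\frac{\Lambda r^2\|v_\theta\|^2}{16}+\frac{r^2v_\alpha^2}8\Big)\le e^{h/2}\le1+h.
\]
To check \eqref{eq:hess}, we will use $\sum_{j<n}(\xi_j-c\,\xi_{j+1})^2\le4\|\xi\|^2$.

\emph{A Gaussian chain.} Let $\sigma=\sqrt{K/2}\ge2$ and $\chi=(\sigma-1)/(\sigma+1)$. Choose $n>N$ with $\chi^{2n}\le\chi^{2N}/2$. Take $c=1$, $m_j\propto\chi^j$ and
\[
\phi_j(t)=\frac{b_jt^2}{2(m_j-m_{j+1})}.
\]
Then \eqref{eq:slopes} holds. Since $b_j=\lambda\sum_{i>j}m_i\le\lambda m_j\chi/(1-\chi)$, we have $\phi_j''\le\lambda\chi/(1-\chi)^2$. The Hessian of $G$ is constant, with eigenvalues between $\lambda$ and
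\[
\lambda\Big(1+\frac{4\chi}{(1-\chi)^2}\Big)=\lambda\sigma^2=\frac\Lambda2.
\]
So \eqref{eq:hess} holds with $\Sigma=\nabla^2G$. By Lemma~\ref{lem:chain},
\[
\frac{\delta^2}{R^2}\ge\frac{\chi^{2N}-\chi^{2n}}{1-\chi^{2n}}\ge\frac{\chi^{2N}}2.
\]
As $R/\delta\ge2$, this gives $2N\log(1/\chi)\ge\log(R/\delta)$. Moreover $\log(1/\chi)\le2/(\sigma-1)\le4/\sigma$. Hence
\[
N\ge\frac\sigma8\log\frac R\delta\ge\frac{\sqrt K}{12}\log\frac R\delta.
\]
In particular $N\ge1$, which finishes the proof when $R<8r$.

\emph{A Poisson chain.} Suppose $R\ge8r$. Take $n=\lfloor R^2/(64r^2)\rfloor$, $c=\frac12$, and $m_j=R/(2\sqrt n)\ge4r$ for all $j$. For $S>0$, let
\[
\phi_j(t)=\epsilon_j(\cosh(St)-1),\qquad\epsilon_j=\frac{b_j}{S\sinh(Sm_1/2)}.
\]
This is the cumulant generating function of $S$ times the difference of two independent Poisson variables of mean $\epsilon_j/2$, and it satisfies \eqref{eq:slopes}. When $\|u\|\le r/2$, each $\phi_j$ in $G(u)$ is evaluated at some $|t|\le r$. There,
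\[
0\le\phi_j''(t)\le\frac{b_jS\cosh(Sr)}{\sinh(2Sr)},
\]
which tends to $0$ as $S\to\infty$. Fix $S$ so that these bounds are all at most $\lambda/4$. Then \eqref{eq:hess} holds with $\Sigma=\lambda I$.

If $N<3n/4$, Lemma~\ref{lem:chain} gives a squared error of at least $R^2(1-N/n)>R^2/4\ge\delta^2$. Hence
\[
N\ge\frac{3n}4\ge\frac{3R^2}{512\,r^2}\ge\frac{R^2}{200\,r^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We can write
\[
A(\theta)=\frac\lambda2\|\theta\|^2+H(U^\top\theta),\qquad H(\xi)=W(\xi-m)-W(m)-\lambda\ip m\xi.
\]
Suppose $t\ge1$ and $\xi_j=0$ for all $j\ge t$. Each $\phi_j'$ is odd, so \eqref{eq:slopes} gives
\begin{equation}\label{eq:zero}
\partial_jH(\xi)=-b_j+c\,b_{j-1}-\lambda m_j=0\qquad\text{for all }j>t.
\end{equation}

We may assume that the method makes exactly $N$ queries. Let $\theta^{(1)},\dots,\theta^{(N)}$ be their $\theta$-components, and let $\theta^{(N+1)}$ be that of the output. We build $U$ one column at a time. For $t\le N+1$, once $\theta^{(t)}$ is announced, choose a unit vector $U_t$ orthogonal to $U_1,\dots,U_{t-1}$ and to $\theta^{(1)},\dots,\theta^{(t)}$. Choose each remaining column orthogonal to the earlier columns and to all $N+1$ points. Each choice has fewer than $2n=d$ constraints, so it is possible.

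However the later columns are chosen under these rules, $\xi=U^\top\theta^{(t)}/2$ has $\xi_j=0$ for $j\ge t$. By \eqref{eq:chainloss} and \eqref{eq:zero}, the answer to query $t$ depends on $U$ only through $U_1,\dots,U_t$. So the answers can be given as the construction proceeds, and they are correct for the final $U$. For $j>N$ we have $\ip{U_j}{\theta_*-\theta^{(N+1)}}=2m_j$, and the claim follows.
\end{proof}

The same losses also occur under the stronger Assumption~\ref{as:global}, so the guarantee \eqref{eq:new} is optimal as well. The proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:lower}
Fix $0<\lambda_{\min}\le\frac15$, $\lambda_{\max}\ge20$, $\beta_Z\ge\sqrt{\lambda_{\max}/5}$ and $0<\delta\le R/2$. Consider a deterministic method that is $\delta$-accurate on all instances of Assumption~\ref{as:global} with $\|\tau_0-\tau_*\|\le R$, in all dimensions. In the worst case it makes
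\[
\Omega\big((1+\beta_Z^2)R^2+\sqrt\kappa\log(R/\delta)\big)
\]
queries. If $R\le1/(3\beta_Z)$, this holds even when $\tau_0=\tau_q$ and the method is told $\Theta$.
\end{corollary}

\section{Conclusion and Discussions}

We showed that, under moment conditions on the midpoint distribution, the dimension-free deterministic query complexity of eNCE is of order $R^2/r^2+\sqrt K\log(R/\delta)$. In the setting of \citet{Liu}, this lowers the dependence on $\kappa$ from a cube to a square root, and the dependence on $1/\delta$ from quadratic to logarithmic.

The results have three limits. First, the methods need the constants of the assumption and a bound on the initial distance. Second, they concern the population loss. Proposition~\ref{prop:epoch} applies to an empirical loss with its own $r$ and $h$, but we have not bounded the sample size needed to control these. Third, the term in $R^2$ in Corollary~\ref{cor:lower} uses the arbitrary initialization allowed in \eqref{eq:old} and \eqref{eq:new}, with $\theta_q$ hidden from the method. Theorem~\ref{thm:lower} shows that this term is needed from $\tau_0=\tau_q$ under Assumption~\ref{as:local}. We do not know whether it is needed from $\tau_0=\tau_q$ under Assumption~\ref{as:global}.

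\appendix

\section{Proof of Lemma~\ref{lem:implies}}\label{app:implies}

Set $r=(1+\beta_Z^2)^{-1/2}$, $\lambda=\lambda_{\min}$ and $\Lambda=\min\{2\lambda_{\max},8/r^2\}$. The last coordinate of $T$ is $-1$, so $\lambda_{\min}\le1\le\lambda_{\max}$. Hence $2\le K\le2\kappa$ and $h\le1$. Since $Q$ is in the family, $M=P_{\bar\theta}$, and the first inequality in Assumption~\ref{as:local} follows from (ii).

For the second, let $v=[v_\theta,v_\alpha]$ be a unit vector and let $|t|\le r/2$. By (iii), $\bar\theta+tv_\theta\in\Theta$. By (i) and Cauchy--Schwarz,
\[
\E_Me^{tv^\top T}=\exp\big(A(\bar\theta+tv_\theta)-A(\bar\theta)-tv_\alpha\big)\le\exp\Big(|t|\sqrt{1+\beta_Z^2}\Big)\le e^{1/2}<2.
\]
By (ii),
\[
\E_M\big[e^{tv^\top T}(v^\top T)^2\big]=\E_M\big[e^{tv^\top T}\big]\cdot\E_{\bar\theta+tv_\theta}(v^\top T)^2\le2\lambda_{\max}.
\]
So $F(t)=\E_M\cosh(tv^\top T)$ satisfies $F\le2$ and $F''\le2\lambda_{\max}$ on $[0,r/2]$, with $F(0)=1$ and $F'(0)=0$. It follows that $F(r/2)-1\le\min\{1,\lambda_{\max}r^2/4\}=h$. \qed

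\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Under the base measure $P_0$, let $\omega_1$ be a standard Gaussian and $\omega_2$ an independent uniform sign. Take
\[
\tilde T=\big(\omega_1,\ \omega_2\mathbf 1\{|\omega_1|\ge1\}\big),\qquad\Theta=[-D,D]\times[-1,1],\qquad\theta_*=-\theta_q=(D,0).
\]
Then $p_*=e^{D\omega_1-D^2/2}$, $q=e^{-D\omega_1-D^2/2}$ and $\|\tau_q-\tau_*\|=2D$.

(a) For $\theta=(\theta_1,0)\in\Theta$, the matrix $\E_\theta[TT^\top]$ splits into two blocks. One is the scalar $P_\theta(|\omega_1|\ge1)\in[\frac17,1]$. The other is
\[
\begin{pmatrix}1+\theta_1^2&-\theta_1\\-\theta_1&1\end{pmatrix},
\]
which has determinant $1$ and trace at most $D^2+2$. For $|\theta_2|\le1$, the densities $p_{(\theta_1,\theta_2)}$ and $p_{(\theta_1,0)}$ are within a factor $e^2$ of each other. So (ii) holds with $\lambda_{\max}=O(D^2)$ and $\lambda_{\min}=\Omega(D^{-2})$. Since $\|\nabla A(\theta)\|=\|\E_\theta\tilde T\|\le\sqrt{\lambda_{\max}}$, conditions (i) and (iii) hold with $\beta_Z=\sqrt{\lambda_{\max}}\ge1$. At $\theta_*$, the $2\times2$ block has one eigenvalue at least $D^2$ and the other at most $D^{-2}$. Hence $\kappa\ge D^4$ for any choice of $\Theta$.

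(b) The logistic loss is $\frac12\E_{P_*}\log(1+q/p_\tau)+\frac12\E_Q\log(1+p_\tau/q)$. Its Hessian at $\tau_*$ is
\[
\frac12\int\frac{p_*q}{p_*+q}\,TT^\top=\frac{e^{-D^2/2}}4\,\E_{P_0}\Big[\frac{TT^\top}{\cosh(D\omega_1)}\Big].
\]
The second diagonal entry of the last expectation is at most $1/\cosh D\le2e^{-D}$. The third is at least $P_0(|\omega_1|\le1/D)/\cosh1\ge1/(4D)$. The condition number is at least the ratio of the third entry to the second.

(c) The midpoint distribution is $P_0$ for every $D$. So the constants that Lemma~\ref{lem:implies} gives for $D=1$ serve for all $D$. \qed

\section{Proof of Corollary~\ref{cor:lower}}\label{app:cor}

Set $\lambda=5\lambda_{\min}$, $\Lambda=\frac25\lambda_{\max}$ and $r=2/\beta_Z$. These satisfy the hypotheses of Theorem~\ref{thm:lower}, and $K=2\kappa/25$. Since $\beta_Z\ge2$, the bound of that theorem has the claimed order. It remains to realize its losses under Assumption~\ref{as:global}.

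Let $G$ come from either chain family, and let $\|u\|\le r/2$. The tilt of $M_U$ by $e^{\ip u\omega}$ has covariance $\nabla^2G(u)$ and mean
\[
\nabla G(u)=\bar\Sigma u,\qquad\bar\Sigma=\int_0^1\nabla^2G(su)\,ds.
\]
By \eqref{eq:hess}, $\bar\Sigma\preceq2\nabla^2G(u)$ and $\bar\Sigma\preceq\frac\Lambda2I$. Thus $\|\nabla G(u)\|\le\Lambda r/4\le2/r=\beta_Z$.

For $[v,t]\in\R^{d+1}$, put $\varsigma^2=v^\top\nabla^2G(u)v$ and $\mu=v^\top\nabla G(u)$. By Cauchy--Schwarz,
\[
\mu^2\le(v^\top\bar\Sigma v)(u^\top\bar\Sigma u)\le2\varsigma^2\cdot\Lambda r^2/8\le2\varsigma^2.
\]
The second moment of $[v,t]^\top T$ under the tilt is $I_{v,t}=\varsigma^2+(\mu-t)^2$. It satisfies
\begin{align*}
I_{v,t}&\le5\varsigma^2+2t^2\le\lambda_{\max}(\|v\|^2+t^2),\\
5I_{v,t}&\ge\varsigma^2+2\mu^2+2(\mu-t)^2\ge\varsigma^2+t^2\ge5\lambda_{\min}(\|v\|^2+t^2).
\end{align*}
So (i) and (ii) hold on $\B(\bar\theta,r/2)$ in any family with $\tilde T(\omega)=\omega$ and $P_{\bar\theta}=M_U$. Condition (iii) asks for a ball of radius $r/4$.

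For the first claim, change the base measure to $e^{-2\ip{Um}\omega}M_U(d\omega)$, so that $A(\theta)=G(\theta-2Um)$. Take $\theta_*=\theta_q=2Um$, $\Theta=\B(2Um,r/2)$ and $\tau_0=0$. Then Assumption~\ref{as:global} holds. The optimum $\tau_*=[2Um,0]$ and the midpoint distribution $M_U$ are as before, and now $L_*=1$. By \eqref{eq:cosh}, the loss is the one in \eqref{eq:chainloss} multiplied by $\exp(\frac\lambda2\|m\|^2+W(m))$. This factor does not depend on $U$, so the proofs of Lemma~\ref{lem:chain} and Theorem~\ref{thm:lower} apply unchanged.

For the second claim, we have $R\le r/6$. Keep the original instances, where $\tau_0=\tau_q=0$ and $\bar\theta=Um$, and take $\Theta=\B(0,r/3)$, which does not depend on $U$. Since $\|\bar\theta\|\le r/12$, this set contains $\theta_q$, $\theta_*$ and $\B(\bar\theta,r/4)$, and it lies inside $\B(\bar\theta,r/2)$. So Assumption~\ref{as:global} holds, and the proof of Theorem~\ref{thm:lower} applies. \qed

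\end{document}
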